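# Dynamic Server Allocation Under Arbitrarily Dependent Geometric Switchover Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switching delays in beam-steered networks are random, pair-dependent and correlated in time. We determine how much the correlation alone can cost. Each delay is a nominal metric distance times a geometric number of attempts with failure probability $\delta$, and the joint law is arbitrary. For unit-rate links and any fixed load below one, independent delays allow mean backlog $O(S)$, where $S$ is the length of a shortest tour. Under worst-case dependence, the best guarantee is $\Theta(S\log\log S)$. For known periodic links, we compare mean service rates with those of a system whose delays are exactly $H$ times nominal. For $H$ above a constant, the best guaranteed fraction lies between $(2D)^{-O(H^2\delta^H)}$ and $12D^{-\delta^H/(7H)}$, where $D$ is the largest nominal delay. It therefore jumps from zero to one at $H\sim\log_{1/\delta}\ln D$. Our schedulers do not know the joint law. The converses hold for ergodic Markov-modulated delays, even against schedulers that know the future.

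## I. Introduction

A server shared by parallel queues loses time whenever it changes queue. Performance guarantees usually describe this loss through the distribution of a single switch, for example through its mean or maximum. This is natural when successive delays are independent. When delays are correlated in time, however, one slow switch shifts the start of the next and may push it into another slow period.

Consider the optical relay of Mohammadalizadeh and Karl [1], which steers one beam among several drones. Its switching time depends on angular separation and on a geometric number of acquisition attempts. Those authors argue that such delays should be modeled as dependent, and they compare independent and dependent delays with ring-distance means by simulation. For their ACI scheduler they state a guarantee on a scaled capacity region $\zeta\mathcal C$, with $\zeta=1/((1+\gamma)(1+\beta\tau_{\max}))$. Here $\beta,\gamma$ are tuning parameters and $\tau_{\max}$ bounds the delays. This factor does not involve the dependence at all.

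We ask how good a guarantee of that kind can be, for ACI or any other scheduler. We fix the law of every individual delay, namely a geometric multiple of a symmetric metric distance, and vary only the joint law. Our contributions are as follows.

1. For known periodic links, we show that dependence can shrink the capacity region by a factor polynomial in $D$, relative to independent delays with the same marginals (Theorem 3).
2. We give a scheduler that limits this loss when the timetable allows a large enough constant multiple $H$ of the nominal time per switch. Its exponent matches the converse up to a factor $O(H^3)$ (Theorem 1).
3. For unit-rate links and a fixed load below one, we prove that the optimal worst-case mean backlog is $\Theta(S\log\log S)$ (Theorems 2 and 4).
4. In the same setting, we show that schedulers restricted to nearby switches on a ring, including cyclic polling, can suffer $\Omega(S\log S)$ (Theorem 4).

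The results are asymptotic, and the constants in the positive results are large.

## II. Related Work

Server allocation over random links goes back to Tassiulas and Ephremides [2]. Çelik, Le and Modiano [3] showed how deterministic switchover delay changes the capacity region. In polling theory, Foss and Last [4] allow state-dependent routes and walking times under independence assumptions. Altman and Fiems [5] compute waiting times for symmetric cyclic polling with correlated walking times. Their walking times form a stationary sequence indexed by the switch number, so the mean overhead per cycle is fixed by the marginals. In [1], and here, delays are indexed by clock time, and that property fails.

Optimization against unknown dependence with fixed marginals appears in the critical-path bounds of Meilijson and Nádas [6] and in the price of correlations of Agrawal et al. [7]. Those models draw the uncertainty once. Temporal graph exploration [8] lets edges change adversarially over time, but does not fix their marginals. Increasing paths in arbitrarily dependent random subgraphs are studied in [9], [10], which find existence thresholds on an infinite vertex set. To our knowledge, no earlier work determines the worst-case effect of dependence on the optimal backlog or capacity of a switched server.

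We borrow three ideas. Slowing a random set of length scales adapts the depth-reduction argument of Erdős, Graham and Szemerédi [11] and of Valiant [12]. A server can wait, retry and reverse, so we must also make the obstacles move. Bypassing failures with hops of doubling length is familiar from reliable spanners [13]. Our thinning of a timetable uses Mandelbrot's random cutouts [14].

## III. System Model

### A. Queueing Formulation

One server is shared by $N\ge2$ initially empty queues in slotted time. Queue $i$ has independent Poisson arrivals of rate $\lambda_i$, which join at the end of each slot. We write $A_i(u,t)$ for its arrivals in slots $[u,t)$, and $A=\sum_iA_i$. Let $e_i(t)=1$ if the server is connected to queue $i$ in slot $t$. It can then serve up to $R_i(t)\in[0,1]$ units. The rates $R_i(t)$ are known and periodic, as on a fixed loitering pattern.

As in [1], a policy may observe the backlogs and all current switching delays. It may also use memory and randomization, and choose its initial queue.

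We use two performance measures. The *capacity region* is the set of $\Lambda=(\lambda_i)\ge0$ for which some policy satisfies

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}R_i(t)\,\mathbb E[e_i(t)]\ge\lambda_i\quad\text{for all }i .$$

Every arrival vector that can be stabilized in the mean belongs to this region. Our capacity converse therefore excludes stability, while our capacity guarantee concerns mean service rates.

For *unit-rate links*, $R_i\equiv1$, let $\rho=\sum_i\lambda_i$ and let $Q(t)=\sum_iQ_i(t)$ be the total backlog. The *mean backlog* is

$$\bar Q=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[Q(t)].$$

### B. Switching Time Model

The nominal delays $d_{ij}$, $i\ne j$, are positive integers that form a symmetric metric. Let $D$ be the largest of them, and let $S$ be the length of a shortest closed tour through all queues. Then $S\ge N$ and $S\ge2D$.

A switch from $i$ to $j$ begun at time $t$ cannot be aborted, and it occupies $\tau_{ij}(t)$ slots. Fix $\delta\in(0,1)$. A delay process $\tau$ is *admissible* if it is independent of the arrivals and of the policy's random choices, and

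$$\tau_{ij}(t)=d_{ij}K_{ij}(t),\qquad \Pr[K_{ij}(t)>k]=\delta^k\quad(k=0,1,\dots),\tag{1}$$

with $K_{ij}(t)$ an integer. Nothing else is assumed about the joint law. Note that $\Pr[K_{ij}(t)>y]\le\delta^{y-1}$ for every real $y$.

We write $\mathcal C(\tau)$ for the capacity region under $\tau$. For an integer $H\ge1$, we write $\mathcal C_H$ for the region under the deterministic delays $Hd_{ij}$. Implicit constants depend only on $\delta$ and, in backlog bounds, on $\rho$.

## IV. Scheduling Approaches

We first record what independence gives. We then describe a rule for rejoining a timetable after a slow switch, and derive both guarantees from it.

### A. Cyclic Polling: The Independent Benchmark

Take unit-rate links, $\rho<1$, and mutually independent $K_{ij}(t)$. Let the server repeat a shortest tour, serving in each cycle the packets present at the start of that cycle [15].

By independence, each switch has law (1) even though it starts at a random time. The switching time of a cycle thus has $L^2$ norm $O(S)$, and the cycle lengths satisfy

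$$\|C_{n+1}\|_2\le\rho\|C_n\|_2+\sqrt{\rho\,\mathbb E[C_n]}+O(S).$$

Hence $\sup_n\mathbb E[C_n^2]=O(S^2)$. Cycle $n$ contributes at most $C_n(C_n+C_{n+1})$ to the summed backlog, and at most $T/S+1$ cycles start before time $T$. Therefore $\bar Q=O(S)$.

### B. The Catch-Up Framework

A *timetable with margin $H$* is a set $\mathcal B$ of *booked* slots, with a queue $x(s)$ for each $s\in\mathcal B$, such that

$$H\,d_{x(s)x(s')}\le s'-s-1\qquad\text{for all }s<s'\text{ in }\mathcal B .\tag{2}$$

The catch-up rule tries to attend a chosen subset $\mathcal B'\subseteq\mathcal B$ of *retained* slots. It has two parts.

**Routes.** A *dyadic cell* is an integer interval $[j2^l,(j+1)2^l)$. For booked slots $s<s'$, partition $\{s,\dots,s'\}$ into maximal dyadic cells. There are at most two cells of each size. List in increasing order the first and last booked slot of every cell that contains one.

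The *route* from $s$ to $s'$ has one *hop* for each pair $(p,p')$ of consecutive entries. Put $d=d_{x(p)x(p')}$. If $d=0$, the hop takes no time. Otherwise the server departs from $x(p)$ to $x(p')$ as soon as the clock is a multiple of $d$. A hop with multiplier $K$ thus takes less than $d(K+1)$ slots.

**Targets.** The server starts at the queue of the first retained slot and attends that slot. After attending a slot $z_0$, it lets $z_1$ be the next retained slot. For $j\ge1$, it lets $z_{j+1}$ be the first retained slot with

$$z_{j+1}-z_0\ge2(z_j-z_0).$$

It follows the routes $z_0\to z_1\to z_2\to\cdots$ without pause, until it completes the route to some $z_j$ by time $z_j$. It then waits, attends slot $z_j$, and starts afresh from there. If no further target exists, it stops.

The rule learns about delays only by seeing its own switches end. Its purpose is to confine all possible trajectories to a small set of hops and departure times, so that a union bound can replace independence.

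Set $H_0=2+800/\ln(1/\delta)$ and assume $H\ge H_0$. For a booked slot $t$ and $k\ge0$, let $W_k=[t-2^k,t]$. Let $\mathcal P_k$ consist of two kinds of pairs $(p,p')$:

- consecutive booked slots in $W_k$;
- the first and last booked slots of a dyadic cell contained in $W_k$.

Call scale $k$ *good for $t$* if

$$K_{x(p)x(p')}(u)\le H-H_0+4\log_{1/\delta}\frac{2^k}{Hd}\tag{3}$$

for every $(p,p')\in\mathcal P_k$ with $d=d_{x(p)x(p')}>0$, and every multiple $u\ge0$ of $d$ in $W_k$. Otherwise call it *bad*. This notion does not depend on $\mathcal B'$. Finally, define

$$E_k=\{s:2^{k-1}<t-s\le2^k\},\qquad w_k=\begin{cases}0,&2^k\le H,\\ \min\{1,HD/2^k\},&2^k>H.\end{cases}$$

These weights satisfy $\sum_kw_k\le\log_2D+3$ and $\sum_kw_k\ln(1/w_k)=O(1)$.

**Lemma 1.** *Let $\tau$ be admissible, let $H\ge H_0$, and let $t$ be booked.*

*(a) Scale $k$ is bad for $t$ with probability at most $c_1H\delta^Hw_k$, where $c_1=6\delta^{-H_0-1}$.*

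*(b) If $t$ is retained, and $E_k$ contains no retained slot for each bad scale $k$, then $t$ is attended.*

*Proof of (a).* For a pair in $\mathcal P_k$, put $g=p'-p$. By (2), $Hd<g\le2^k$. If $2^k\le H$, no pair has $d>0$ and the scale is good.

Otherwise, a pair with $d>0$ has at most $2\cdot2^k/d$ departure times. Each violates (3) with probability at most $\delta^{H-H_0-1}(Hd/2^k)^4$. The pair therefore contributes at most

$$2H\delta^{H-H_0-1}(Hd/2^k)^3\le2H\delta^{H-H_0-1}\,w_k\,g^2/4^k .$$

Consecutive pairs have $\sum g^2\le4^k$. Pairs from cells have $\sum g^2\le\sum_{l=1}^k2^{k-l}4^l\le2\cdot4^k$. Summing over $\mathcal P_k$ proves (a).

*Proof of (b).* The first retained slot is always attended. For any other $t$, let $z_0$ be the last attended slot before $t$, and choose $k$ with $z_0\in E_k$. By hypothesis, scale $k$ is good.

Let $z_J$ be the last target generated from $z_0$ with $z_J\le t$, and put $L=z_J-z_0$. Since $t$ is retained, $2L>t-z_0$, for otherwise $z_{J+1}\le t$. Hence $2^k<4L$. No earlier target is attended, so the server follows the routes to $z_J$ without pause. All their hops belong to $\mathcal P_k$, and their gaps $g$ sum to $L$.

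We first bound $\sum\sqrt g$. In a route of span $\ell=s'-s$, each cell $I$ meets at most three hops: one inside it and two between cells. Each gap is at most the total size of the cells its hop meets. So, over this route,

$$\sum\sqrt g\le3\sum_I\sqrt{|I|}\le\frac{6\sqrt{\ell+1}}{1-2^{-1/2}}\le29\sqrt\ell .$$

The route ending at $z_j$ has span at most $2^{j-J}L$. Over all routes, we get $\sum\sqrt g\le100\sqrt L$. Using $\ln y\le\sqrt y$ and $Hd\le g$, and summing over hops with $d>0$,

$$\sum Hd\,\ln\frac{2^k}{Hd}\le\sum\sqrt{2^kg}\le200L .\tag{4}$$

Give each such hop the allowance

$$\alpha=d\Big(H-H_0+1+4\log_{1/\delta}\frac{2^k}{Hd}\Big)\ge d .$$

By (4) and the choice of $H_0$,

$$\sum\alpha\le\frac LH\Big(H-H_0+1+\frac{800}{\ln(1/\delta)}\Big)<L .$$

The server is ready at time $z_0+1$. Suppose that all earlier hops met their allowances. The next hop waits at most $d-1<\alpha$ slots, so it departs within $[z_0+1,z_J]\subseteq W_k$. By (3), it also meets its allowance.

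By induction, the whole journey takes at most $L-1$ slots. Hence $z_J$ is attended, and the choice of $z_0$ forces $z_J=t$. ∎

### C. Capacity Guarantee

A union bound over scales gives nothing once $\delta^H\log D$ is large. We get past this point by deliberately discarding random intervals of the timetable.

**Theorem 1.** *There is a constant $c=c(\delta)$ such that, for every metric, all known periodic link rates, every integer $H\ge H_0$ and every admissible $\tau$,*

$$\mathcal C(\tau)\supseteq(2D)^{-cH^2\delta^H}\,\mathcal C_H .$$

*The policy that achieves a given point does not depend on the joint law of $\tau$.*

*Proof.* Take a policy that achieves $\Lambda\in\mathcal C_H$. Simulate it in advance, using a private copy of the arrivals, and book the slots in which it is connected. The triangle inequality gives (2). Condition on this timetable, which is independent of $\tau$.

Put $\varepsilon_k=\delta^Hw_k$. For each $k$ and each integer $u$, independently draw a Poisson number, of mean $\varepsilon_k2^{-k}$, of *cuts* $[u-2^k,u)$. Retain the booked slots that lie in no cut, and run the catch-up rule.

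Fix a booked slot $t$. It is retained with probability $\exp(-\sum_k\varepsilon_k)$, and this event involves only cuts with $u>t$.

Any cut of length $2^k$ with $t-2^{k-1}<u\le t$ covers $E_k$. When $w_k>0$, such a cut is present with probability $1-e^{-\varepsilon_k/2}\ge\varepsilon_k/3$. These events are independent of one another and of the retention of $t$.

By Lemma 1(a), almost surely only finitely many scales are bad, and each has $w_k>0$. Lemma 1(b) gives

$$\Pr[t\text{ attended}\mid\tau]\ge\exp\Big(-\sum_k\varepsilon_k\Big)\prod_{k\text{ bad}}\frac{\varepsilon_k}{3}.$$

Now apply Jensen's inequality and Lemma 1(a):

$$\ln\Pr[t\text{ attended}]\ge-\sum_{k:\,w_k>0}\Big(\varepsilon_k+c_1H\delta^Hw_k\ln\frac3{\varepsilon_k}\Big)\ge-cH^2\delta^H\ln(2D).$$

Every booked slot is thus attended with at least the claimed probability. Averaging over the timetable completes the proof. ∎

### D. Backlog Guarantee

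Attending most booked slots does not by itself bound the backlog, because dependent delays may make the server miss the same queue repeatedly. We therefore add occasional complete sweeps.

**Theorem 2.** *Fix $\delta,\rho\in(0,1)$ and take unit-rate links. For every metric with $S$ sufficiently large, and all known arrival rates of total $\rho$, one policy achieves $\bar Q=O(S\log\log S)$ under every admissible $\tau$.*

*Proof.* We proceed in four steps.

*1) The policy.* Set

$$\eta=\frac{1-\rho}4,\quad H=\lceil10\log_{1/\delta}\ln S\rceil,\quad F=\lceil HS/\eta\rceil,$$

$$v=\lceil\ln^2S\rceil,\quad V=vF,\quad G=v^2F.$$

It suffices to show that $\bar Q=O(F)$.

Divide time into frames of $F$ slots. In each frame, book $n_i=\lfloor(1+2\eta)\lambda_iF\rfloor+1$ consecutive slots for queue $i$. Follow a shortest tour that starts with queue 1 at the frame boundary, and leave $Hd_{ij}$ slots for each tour edge. This fits, since

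$$\sum_in_i+HS\le(1-2\eta)F+2HS\le F .$$

The result is a periodic timetable with margin $H$. The policy has two activities.

- A *timetable phase* starts at queue 1 at a frame boundary $b$. It runs the catch-up rule for $G$ slots, retaining all booked slots from $b$ onward. It is followed by a sweep.
- A *sweep* finishes any switch in progress, returns to queue 1, and goes once around the tour. It serves exactly the packets present at its start, and then idles until a frame boundary. If it lasted at most $V$ slots, a timetable phase follows. Otherwise another sweep follows.

The policy begins with a timetable phase. At the start $b$ of any timetable phase, all waiting packets arrived in $[b-V,b)$.

*2) Moment bounds at fixed times.* The following variables do not depend on when the phases occur.

Let $U(t)$ count the booked slots in $[t-G,t)$ that have a bad scale. By Lemma 1(a), a booked slot has one with probability $O(H\delta^H\log S)$, which is at most $v^{-4}$ for large $S$. Since $U(t)\le G$, we get $\mathbb E[U(t)^2]\le G^2v^{-4}=F^2$.

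Next, let

$$M_i(t)=\max_{0\le u\le t}\big[A_i(u,t)-(1+\eta)\lambda_i(t-u)\big],$$

$$X(t)=\sup_{\ell\ge0}\big[A(t,t+\ell)-(1+\eta)\rho\ell\big].$$

Because $e^\eta-1\le\eta+\eta^2$, the exponential supermartingale inequality shows that each exceeds $y$ with probability at most $e^{-\eta y}$. As $N\le F$, the variable

$$Z(t)=U(t)+\sum_iM_i(t)+2F$$

has second moment $O(F^2)$.

Finally, let $\kappa(t,\ell)$ be the largest multiplier $K_{ij}(u)$ over all pairs and all slots $u\in[t-G,t+\ell)$. Put

$$Y(t)=\sup_{\ell\ge V}\big[2S\kappa(t,\ell)+F-\eta\ell\big]^+ .$$

For large $S$ we have $F\le\eta V/4$. So if $Y(t)>y$, some multiplier $K$ at a time $u\ge t-G$ satisfies

$$2SK>y+\eta\big(V+(u-t)^+\big)/4 .$$

A union bound gives

$$\Pr[Y(t)>y]\le N^2\big(G+O(S)\big)\,\delta^{\eta V/(8S)-1}\,\delta^{y/(2S)}\le\delta^{y/(2S)} .$$

The last step holds for large $S$, because $\eta V/S\ge\ln^2S$ while $N^2(G+O(S))$ is polynomial in $S$. Thus $X(t)$, $Y(t)$ and $Z(t)$ all have second moments $O(F^2)$, uniformly in $t$.

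*3) Backlog in timetable phases.* Consider a phase starting at $b$, and a time $t\in[b,b+G]$. Let $U_i$ be the part of $U(t)$ that belongs to queue $i$. By Lemma 1(b), for $b\le u\le t$, queue $i$ is attended in at least

$$(1+2\eta)\lambda_i(t-u)-n_i-U_i$$

slots of $[u,t)$.

If queue $i$ was empty at some time in $[b,t)$, take $u$ to be the last such time. This gives $Q_i(t)\le M_i(t)+n_i+1+U_i$. Otherwise take $u=b$ and count the arrivals since $b-V$, which gives

$$Q_i(t)\le M_i(t)+n_i+U_i+\lambda_i\big(2V-\eta(t-b)\big).$$

Summing over the queues,

$$Q(t)\le Z(t)+\big(2V-\eta(t-b)\big)^+ .\tag{5}$$

The last term vanishes at $t=b+G$, and it sums to $O(V^2)$ over the phase. At most $T/G+1$ phases start before time $T$, and $V^2/G=F$. Timetable phases therefore contribute $O(TF+V^2)$ to $\sum_{t<T}\mathbb E[Q(t)]$.

*4) Backlog in sweeps.* Let sweep $n$ start at time $t_n$ with backlog $B_n$, and let it last $C_n$ slots. Its switches have total nominal length at most $2D+S\le2S$. By the definition of $Y$,

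$$C_n\le B_n+\eta C_n+Y(t_n)+V\,\mathbf 1\{C_n\le V\}.$$

If the sweep follows a timetable phase, then $B_n\le Z(t_n)$ by (5). Otherwise $B_n\le(\rho+\eta)C_{n-1}+X(t_{n-1})$.

Write $|\cdot|$ for the Euclidean norm over the sweeps that start before $T$, with $X,Y,Z$ evaluated at the times $t_n$. A sweep with $C_n\le V$ is followed by a timetable phase, so there are at most $T/G+1$ such sweeps. The triangle inequality gives, on every sample path,

$$(1-\rho-2\eta)\,|C|\le|X|+|Y|+|Z|+V\sqrt{T/G+1}.$$

The times $t_n$ are distinct frame boundaries. We may therefore bound $|X|^2$, $|Y|^2$ and $|Z|^2$ by sums over all frame boundaries before $T$. By step 2, each has expectation $O(TF+F^2)$. Hence $\mathbb E|C|^2=O(TF+V^2)$.

During sweep $n$ the backlog is at most $2C_n+X(t_n)$. Sweeps thus contribute at most $3|C|^2+|X|^2$ to the summed backlog, which has expectation $O(TF+V^2)$. Adding step 3 and dividing by $T$ gives $\bar Q=O(F)$. ∎

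## V. Worst-Case Evaluation

We now construct delay processes that limit every scheduler. Place $N=2^n$ queues on a ring, and let $d_{ij}$ be twice the ring distance. Then $D=N$ and $S=2N$. The converse arguments apply to every feasible trajectory, so they also cover policies that know all future delays and arrivals.

### A. Moving Walls

Fix an integer $h\ge2$ and put $a=2h$. A hidden phase $\theta(t)$, uniform on $\mathbb Z_{aN}$, decreases by one in each slot. We will also redraw it on rare occasions. Between redraws we write $\theta(t)=\theta_0-t$ with $\theta_0$ an integer.

Lift the server's position to $x\in\mathbb Z$. Each switch then has a direction $\sigma=\pm1$ and a length $1\le\ell\le N/2$, where antipodal switches have $\sigma=+1$. Define

$$\phi_\sigma(x,t)=\sigma ax+\theta_0-t .$$

A *wall system* has a spacing $s$ that divides $N$, and a reach $\bar\ell$. It *marks* a switch from $x$ at time $t$ if $\ell\le\bar\ell$ and the interval

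$$\big(\phi_\sigma(x,t),\ \phi_\sigma(x,t)+a\ell\big]$$

contains a multiple of $as$. One can picture walls $s$ positions apart that drift in each direction at speed $1/a$. A short switch is marked when it tries to overtake one.

Marking does not depend on the lift. For $\ell\le\bar\ell$, it has probability $\min\{1,\ell/s\}$.

**Lemma 2.** *Suppose that every marked switch has $K\ge h$. Let the server be at $x$ at time $t$ and at $x'$ at time $t'>t$, with no redraw and no switch longer than $\bar\ell$ in between. Then, for both signs $\sigma$,*

$$\Big\lfloor\frac{\phi_\sigma(x',t')}{as}\Big\rfloor\le\Big\lfloor\frac{\phi_\sigma(x,t)}{as}\Big\rfloor .$$

*In particular, $|x'-x|<s+(t'-t)/a$.*

*Proof.* Waiting decreases $\phi_\sigma$, and so does a switch in direction $-\sigma$. A marked switch in direction $\sigma$ lasts at least $2\ell h=a\ell$ slots, so it does not increase $\phi_\sigma$. An unmarked one does not reach the next multiple of $as$. This proves the first claim. It implies $\sigma a(x'-x)-(t'-t)<as$ for both signs, which is the second. ∎

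**Choice of scales.** Put

$$r=\lceil2\log_2a\rceil,\qquad m=\lceil(r+2)\delta^{1-h}\rceil .$$

Draw a residue $\omega$ uniformly modulo $m$, independently of $\theta$. Call $k\in\{0,\dots,n-r-1\}$ *active* if $k\equiv\omega\pmod m$. For each active $k$, install the wall system with spacing $2^k$ and reach $2^{k+r}$. A given switch of length $\ell$ is then marked with probability

$$p_\ell\le\frac1m\sum_{k:\,2^{k+r}\ge\ell}\min\{1,\ell/2^k\}\le\frac{r+2}m\le\delta^{h-1}.\tag{6}$$

**Exact marginals.** For each pair and slot, draw a fresh uniform $\xi\in(0,1)$. Set $\xi'=p_\ell\xi$ if the switch is marked, and $\xi'=p_\ell+(1-p_\ell)\xi$ otherwise. Then $\xi'$ is uniform, so

$$K=\min\{k\ge1:\delta^k<\xi'\}$$

has exactly the law (1). By (6), every marked switch has $K\ge h$.

**Ergodicity.** In each slot, with probability $(aN)^{-2}$, redraw $(\omega,\theta)$ uniformly. The hidden state is then a stationary, irreducible, aperiodic finite Markov chain, and the delays are conditionally independent given this chain. A window of at most $a^2N$ slots contains a redraw with probability at most $1/N$. We call the resulting admissible process $\tau^{(h)}$.

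### B. Loss of Capacity

Fix $H\ge1$. Let $R_j(t)=1$ when $t\equiv(2H+1)j\pmod{(2H+1)N}$, and let $R_j(t)=0$ otherwise. Thus *opportunity* $q$ occurs in slot $(2H+1)q$ at queue $q\bmod N$. Let every coordinate of $\Lambda$ equal $1/((2H+1)N)$.

**Theorem 3.** *For every integer $H\ge1$ and every $N=2^n\ge2$, this instance satisfies:*

*(a) $\Lambda\in\mathcal C_H$.*

*(b) $(1-\delta^H)\Lambda$ lies in the capacity region for independent delays with law (1).*

*(c) If $\zeta\Lambda\in\mathcal C(\tau^{(H+1)})$, then $\zeta\le12\,D^{-\delta^H/(7H)}$.*

*Proof.* (a) The server alternates one service slot with one switch of $2H$ slots to the next queue.

(b) After attending opportunity $q$, the server inspects the current delays. It moves to queue $q+j$ for the smallest $j\in\{1,\dots,N-1\}$ whose multiplier is at most $H$. This takes at most $2Hj$ slots, so it attends opportunity $q+j$. If there is no such $j$, it waits for opportunity $q+N$.

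The increments are i.i.d. and aperiodic, with mean at most $1/(1-\delta^H)$. By the renewal theorem, the probability of attending opportunity $q$ converges to a limit of at least $1-\delta^H$.

(c) Here $a=2H+2$, so opportunity $q$ occurs at time $(a-1)q$. Consider a window of $aN$ consecutive opportunities that contains no redraw. Define the *$k$-block* of $q$ to be $\lfloor(q+\theta_0)/(a2^k)\rfloor$.

We claim that, for active $k$, the server cannot attend opportunities $q<q'$ of this window that lie in adjacent $k$-blocks. Suppose it does. Then

$$q'-q<2a2^k\le2^{k+r}\le N/2,$$

and the elapsed time is less than $2a^22^k\le2\cdot2^{k+r}$. Each unit of length costs at least two slots. The intervening switches therefore have total length below $2^{k+r}\le N/2$.

So none of them exceeds the reach, and the lift that starts at $q$ ends at $q'$. Along this lift, $\phi_+$ moves from $q+\theta_0$ to $q'+\theta_0$ and enters the next block. This contradicts Lemma 2 and proves the claim.

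Each $n$-block splits into an even number of blocks of the largest active scale. Each of those splits into an even number of blocks of the next active scale, and so on. At each split, at most half of the parts contain an attended opportunity of the window. If $J$ scales are active, at most a fraction $2^{-J}$ of an $n$-block is therefore attended within the window.

The window meets at most two $n$-blocks, and $J\ge(n-r)/m-1\ge n/m-2$. Allowing for redraws, the expected attended fraction of any window is at most

$$8N^{-1/m}+1/N\le12N^{-1/m}.$$

Finally, $m\le(r+3)\delta^{-H}\le7H\delta^{-H}$, and $N=D$. ∎

Already for $H=1$, no scheduler can guarantee more than a fraction $12D^{-\delta/7}/(1-\delta)$ of the region available under independent delays. A scaling factor that ignores the joint law must therefore decay polynomially in $D$.

Theorems 1 and 3 also identify how much margin a timetable needs. Fix $\epsilon\in(0,1)$ and let $D\to\infty$.

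- If $H\ge(1+\epsilon)\log_{1/\delta}\ln D$, a fraction $1-o(1)$ of $\mathcal C_H$ is achievable on every instance, under every admissible $\tau$.
- If $H\le(1-\epsilon)\log_{1/\delta}\ln D$, the achievable fraction on the ring instance is $o(1)$.

### C. Growth of Backlog

**Theorem 4.** *Fix $\delta,\rho\in(0,1)$. Take the ring with unit-rate links, $\lambda_i=\rho/N$, and $N=2^n$ sufficiently large.*

*(a) For some admissible, ergodic Markov-modulated delay process, every policy has $\bar Q=\Omega(S\log\log S)$.*

*(b) For another such process, every policy whose switches span at most $\sqrt N$ ring positions has $\bar Q=\Omega(S\log S)$.*

*Proof.* (a) Use $\tau^{(h)}$ with $h=\lfloor\frac12\log_{1/\delta}n\rfloor$. For large $n$ we have $m\le n-r$, so some scale is always active.

Consider a window of $W=aN/4$ slots with no redraw, and let $s=2^k$ be an active spacing. A switch longer than the corresponding reach lasts at least $2a^2s$ slots. Such switches divide the connected slots of the window into at most $W/(2a^2s)+1$ runs.

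By Lemma 2, a run that spans $\Delta$ slots visits at most $2s+\Delta/a$ queues. Since $a\ge4$ and $2s\le N/a^2$, the number of queues visited in the window is at most

$$\frac W{a^2}+2s+\frac Wa\le\frac N{16}+\frac N{16}+\frac N4\le\frac N2 .$$

Let $P_i$ count the arrivals to queue $i$ in the window. It is Poisson with mean $\mu=\rho h/2$. Whichever queues were left unvisited, the backlog at the end of the window is at least

$$\frac{\mu N}2-\sum_i(\mu-P_i)^+ .$$

We have $\mathbb E[(\mu-P_i)^+]\le\sqrt\mu/2$, and the arrivals are independent of the redraws. Once $\mu\ge4$, it follows for every $t\ge W$ that

$$\mathbb E[Q(t)]\ge\Big(1-\frac1N\Big)\frac{\mu N}4=\Big(1-\frac1N\Big)\frac{\rho hS}{16}.\tag{7}$$

Since $h=\Theta(\log\log S)$, this proves (a).

(b) Use a single wall system with spacing $s=N/8$ and reach $\sqrt N$, and take

$$h=1+\lfloor\log_{1/\delta}(\sqrt N/8)\rfloor .$$

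A switch is marked with probability at most $8/\sqrt N\le\delta^{h-1}$, so the marginals and redraws can be arranged as before. The policy never exceeds the reach. A window without a redraw is therefore a single run, which visits at most $2s+W/a=N/2$ queues. Hence (7) holds with $h=\Theta(\log S)$. ∎

### D. Marginal Variations

The backlog results also cover a slew-plus-retry law of the form used in [1]. Let $\tau_{ij}=d_{ij}+K'$, where $K'$ counts unit-length attempts with success probability $1/d_{ij}$.

Section IV uses only upper bounds on the delays. Here $\Pr[\tau_{ij}>2kd_{ij}]\le e^{-k}$, so Theorem 2 applies with the metric $2d$ and $\delta=1/e$.

Theorem 4 uses only $\tau_{ij}\ge d_{ij}$ and a lower bound on $\Pr[\tau_{ij}\ge hd_{ij}]$. On the ring, this probability is at least $4^{1-h}$. We may therefore build the walls with $\delta=1/4$ and map $\xi'$ through the upper quantile function of the new law.

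In both models, the random part of a delay grows with distance. Our converses do not cover retries of fixed duration whose success probability is bounded below uniformly. Nor do we claim that a physical gimbal produces the worst-case dependence.

## VI. Summary

We studied server allocation with symmetric metric switching delays whose marginals are geometric and whose joint law is arbitrary. For unit-rate links at a fixed load below one, dependence raises the best worst-case backlog guarantee from $O(S)$ to $\Theta(S\log\log S)$, and long switches are necessary to attain it. For known periodic links, dependence can cost a polynomial factor in mean service rates. A timetable margin of $(1+o(1))\log_{1/\delta}\ln D$ is the threshold for avoiding that loss. The factor $O(H^3)$ between our two capacity exponents remains open, as does a guarantee for links whose future rates are unknown.
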